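\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\val}{\mathit{val}}

\title{Extensive Games with Perfect Information\\ Beyond Well-Foundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Simon characterized the subgame perfect equilibria of well-founded extensive games and deduced that one exists when no player has an infinite increasing sequence of payoffs. We study these questions for games with perfect information, finitely many players and pure strategies, in which plays may be infinite. Under the same assumption on the payoffs, we prove existence whenever the players who move infinitely often on a play never have opposite strict preferences between it and a sufficiently close play. No continuity or measurability is required. We also characterize the equilibrium plays for arbitrary payoffs. A game form turns out to have an equilibrium for all payoffs without infinite increasing sequences iff on each play the turn changes finitely often. These are also exactly the forms on which transference of decisionmaker indifference makes all equilibria payoff equivalent, which confirms a conjecture of Apt and Simon. Finally, we identify the two-player game forms on which every win or lose game is determined.
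\end{abstract}

\section{Introduction}

An extensive game with perfect information is \emph{well-founded} if all its plays are finite. Apt and Simon \cite[Theorem 8]{AS21} characterized the subgame perfect equilibria of such a game by a recursion over its tree. They concluded that an equilibrium exists if there are finitely many outcomes or, more generally, if the payoffs of each player are \emph{reverse well-ordered}, that is, contain no infinite increasing sequence. Their argument is an induction on the rank of the tree, so it is not available once there is an infinite play. Indeed, one infinite play suffices to destroy existence, even with two players and three outcomes \cite{SV03}.

Our aim is to find out how much of well-foundedness is needed. As in \cite{AS21}, there are finitely many players, strategies are pure, there are no chance moves, and a node may have any number of children.

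Call a game \emph{conflict-free} if each infinite play $\pi$ has a node with the following property: no play through this node is strictly better than $\pi$ for one, and strictly worse for another, of the players who move infinitely often on $\pi$. Well-founded games are vacuously conflict-free. Our main result, Theorem~\ref{thm:main}, states that
\begin{quote}
\emph{every conflict-free game with reverse well-ordered payoffs has a subgame perfect equilibrium.}
\end{quote}
The equilibrium is exact, there may be infinitely many outcomes, and the payoff functions need not be semicontinuous or even measurable. The one deviation property fails in these games, so the proof has to deal with deviations at infinitely many nodes.

The hypothesis cannot be waived at even one play on which two players move infinitely often. This leads to an exact description of the game forms on which the existence result of \cite{AS21} holds: on each play the turn must change only finitely often. The same game forms are exactly those on which the transference of decisionmaker indifference (TDI) condition of \cite{MS97} makes all subgame perfect equilibria payoff equivalent. For well-founded games this property was conjectured in \cite{AS21}, and it was proved in \cite{AS23} for those with finitely many outcomes. We also characterize the equilibrium plays without any assumption on the tree or the payoffs, and we describe the two-player game forms on which Zermelo's theorem holds.

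There is a substantial literature on games with infinite plays. Subgame perfect $\varepsilon$-equilibria exist for bounded lower semicontinuous payoffs \cite{FKMSSV10} and for bounded upper semicontinuous payoffs \cite{PS11}. The work closest to ours is that of Flesch and Predtetchinski \cite{FP16}, who unified these results by means of \emph{common preferences at the limit}. Informally, this condition asks the players to agree, in the limit, on how a play compares with the plays converging to it. Conflict-freeness is an ordinal variant of their idea, imposed only on the players who move infinitely often. In these three papers exact equilibria are obtained for payoffs with finite range, so they do not cover the existence result of \cite{AS21}. The extension to infinite ranges is not automatic: for upper semicontinuous payoffs it is false (Example~\ref{exa:usc}).

Exact equilibria with infinitely many outcomes are known under continuity and compactness assumptions \cite{FL83,AR16} and for quantitative reachability games on finite graphs \cite{BBMR15}. Le Roux \cite{LR15} obtained them for reverse well-ordered linear preferences that avoid a certain pattern, when the outcome function is measurable in the Hausdorff difference hierarchy. Our theorem does not supersede \cite{FL83,AR16,LR15} or the $\varepsilon$-equilibrium theorem of \cite{FP16}. Finally, equilibrium plays were characterized in \cite{FP17} for Borel payoffs with finite range.

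Section~\ref{sec:prelim} contains the definitions and two examples. In Section~\ref{sec:spe} we prove the characterization and the existence theorem. Section~\ref{sec:forms} deals with game forms and the TDI condition, and Section~\ref{sec:win} with win or lose and chess-like games. We use the axiom of choice throughout.

\section{Preliminaries on extensive games}\label{sec:prelim}

A \bfe{game form} for the players $1,\ldots,n$ consists of a tree $T$ with a root $v$, in which every node is at a finite distance from $v$, and a function $\turn$ that assigns a player to each non-leaf node. We write $T^u$ for the subtree rooted at $u$. A \bfe{play} is a maximal path, finite or infinite, that starts at $v$. We denote by $\Pi(u)$ the set of plays through $u$. For $\pi\in\Pi(u)$ we denote by $\pi^u$ the part of $\pi$ that starts at $u$.

An \bfe{extensive game} $G$, in short a \bfe{game}, is a game form together with \bfe{payoff functions} $p_i:\Pi(v)\to\mathbb{R}$. The \bfe{outcome} of $\pi$ is $p(\pi):=(p_1(\pi),\ldots,p_n(\pi))$, and $R_i$ is the range of $p_i$. The payoffs are \bfe{reverse well-ordered} if no $R_i$ contains an infinite strictly increasing sequence. Equivalently, each non-empty subset of each $R_i$ has a greatest element. The \bfe{subgame} $G^u$ is played on $T^u$, and we identify its plays with the elements of $\Pi(u)$.

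We assume that each non-leaf node has at least two children. This loses no generality. One can turn each node after which no choice remains into a leaf and contract the other forced moves, without affecting plays, strategies or equilibria.

A \bfe{strategy} $s_i$ of player $i$ selects a child of each node at which $i$ moves. So a \bfe{joint strategy} $s=(s_i,s_{-i})$ selects a child $s(x)$ of each non-leaf node $x$. We write $s[u]$ for the play through $u$ that follows $s$ from $u$ on. A play $\pi\in\Pi(u)$ is an \bfe{$i$-deviation from $s$ at $u$} if it follows $s$ at all nodes of $\pi^u$ at which a player other than $i$ moves. In particular $s[u]$ is one. We call $s$ a \bfe{subgame perfect equilibrium} if
\[
p_i(\pi)\le p_i(s[u])
\]
for all nodes $u$, players $i$ and $i$-deviations $\pi$ from $s$ at $u$. Adding $\varepsilon$ to the right-hand side defines a \bfe{subgame perfect $\varepsilon$-equilibrium}. Two joint strategies $s$ and $t$ are \bfe{payoff equivalent} if $p(s[v])=p(t[v])$.

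Let $J(\pi)$ be the set of players who move infinitely often on $\pi$. We call $\pi$ \bfe{alternating} if $|J(\pi)|\ge2$. As $n$ is finite, this means that the turn changes infinitely often on $\pi$. The game has a \bfe{conflict at $\pi$} if for every node $u$ of $\pi$ there are $\rho\in\Pi(u)$ and $i,j\in J(\pi)$ such that
\begin{equation}\label{eq:conflict}
p_i(\rho)<p_i(\pi)\quad\text{and}\quad p_j(\rho)>p_j(\pi).
\end{equation}
It is \bfe{conflict-free} if it has no conflict at any play. A conflict can occur only at an alternating play.

Finally, $p_i$ is \bfe{lower semicontinuous at $\pi$} if for each $r<p_i(\pi)$ there is a node $u$ of $\pi$ such that $p_i>r$ on $\Pi(u)$. It is \bfe{upper semicontinuous at $\pi$} if $-p_i$ is lower semicontinuous there.

\begin{example}\label{exa:tolls}
In this game the players share a primary goal and have private costs. Take any game form and any set $W$ of plays. Each player $i$ has a set of target nodes and a non-negative integer toll on each edge. Let $c_i(\pi)$ be the sum of his tolls up to the first visit of $\pi$ to one of his targets, and $\infty$ if there is no such visit. With $2^{-\infty}:=0$, put
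\[
p_i(\pi):=\begin{cases}2+2^{-c_i(\pi)}&\text{if }\pi\in W,\\ 2^{-c_i(\pi)}&\text{otherwise.}\end{cases}
\]
These payoffs are reverse well-ordered. In general they have infinite ranges and are not Borel measurable.

Given $\pi$, take a node $u$ of $\pi$ by which each player who visits a target on $\pi$ has done so. Let $\rho\in\Pi(u)$. Then $c_i(\rho)\le c_i(\pi)$ for all $i$. If $\pi\in W$ and $\rho\notin W$, all players prefer $\pi$ to $\rho$. Otherwise all of them weakly prefer $\rho$ to $\pi$. So the game is conflict-free.
\hfill$\Box$
\end{example}

\begin{example}\label{exa:usc}
The following game is a variant of the example in \cite{SV03}. At each stage $t=1,2,\ldots$ one player may stop the game: player 1 if $t$ is odd and player 2 if $t$ is even. The outcome is $(1+2^{-t},2^{2-t})$ if player 1 stops at $t$, it is $(0,2^{-t})$ if player 2 stops at $t$, and it is $(2,0)$ if nobody stops. The payoffs are reverse well-ordered, $p_1$ is upper semicontinuous and $p_2$ is continuous. There is a conflict at the infinite play.

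Suppose that there is a subgame perfect equilibrium. If in it player 2 stops at $t$, then player 1 stops at all earlier odd stages, so player 2 continues at all earlier even stages. Hence player 2 stops at no more than one stage. In the late subgames player 1 can therefore obtain 2, so nobody stops in them. But then player 2 gains by stopping. So no subgame perfect equilibrium exists.
\hfill$\Box$
\end{example}

\section{Subgame perfect equilibria in games with infinite plays}\label{sec:spe}

We begin with the characterization. Let
\[
E(u):=\{s[u]\mid s\text{ is a subgame perfect equilibrium in }G^u\}.
\]
In a well-founded game these sets are determined by recursion on the rank. In general we obtain them by a transfinite elimination of plays, in the manner of \cite{FKMSSV10,FP17}. Each elimination test refers to the payoffs of a single player.

Consider a family $Y$ of sets $Y(u)\subseteq\Pi(u)$, one for each node $u$. A joint strategy $t$ is an \bfe{$i$-scheme at $u$ within $Y$} if the following two conditions hold at every node $x$ of $T^u$ that lies on an $i$-deviation from $t$ at $u$:
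\begin{itemize}
\item $t[x]\in Y(x)$,
\item $p_i(\rho)\le p_i(t[x])$ for all $i$-deviations $\rho$ from $t$ at $x$.
\end{itemize}
Then $t$ is also an $i$-scheme at each such $x$. Define
\[
\Phi(Y)(u):=\{\pi\mid\text{for each }i\text{ there is an $i$-scheme $t$ at $u$ within $Y$ with }t[u]=\pi\}.
\]
The operator $\Phi$ is monotone and $\Phi(Y)(u)\subseteq Y(u)$. Put $Y_0(u):=\Pi(u)$ and $Y_{\alpha+1}:=\Phi(Y_\alpha)$, and take intersections at limit ordinals. This decreasing sequence reaches a fixed point $Y_\infty$.

\begin{theorem}\label{thm:char}
In every game, $E(u)=Y_\infty(u)$ for all nodes $u$. In particular, a subgame perfect equilibrium exists iff $Y_\infty(v)\neq\emptyset$.
\end{theorem}

\begin{proof}
A subgame perfect equilibrium in $G^u$ is an $i$-scheme at $u$ within $E$ for each $i$. So $\Phi(E)=E$, and by transfinite induction $E(u)\subseteq Y_\infty(u)$ for all $u$.

For the converse we punish the most recent deviator, as in \cite{Abr88}. All schemes below are within $Y_\infty$. Let $\pi\in Y_\infty(u)$. Going down $T^u$, we assign to each node $x$ a pair $(i_x,t_x)$, where $t_x$ is an $i_x$-scheme at $x$, and we put $s(x):=t_x(x)$ if $x$ is not a leaf. At $u$ we take any such pair with $t_u[u]=\pi$. Let $w$ be a child of $x$ and $k=\turn(x)$.
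\begin{itemize}
\item If $w=s(x)$ or $k=i_x$, then $w$ inherits the pair of $x$.
\item Otherwise $w$ gets a pair $(k,t)$, where $t$ is a $k$-scheme at $x$ with $t[x]=t_x[x]$. It exists since $t_x[x]\in Y_\infty(x)=\Phi(Y_\infty)(x)$.
\end{itemize}
Pairs are inherited along $s$, so $s[x]=t_x[x]$ for all $x$. In particular $s[u]=\pi$.

Let $\rho\neq s[y]$ be an $i$-deviation from $s$ at a node $y$ of $T^u$, and let $(x,w)$ be the first edge of $\rho^y$ with $w\ne s(x)$. Then $\turn(x)=i$, and the pair of $w$ is $(i,t)$ for an $i$-scheme $t$ at $x$ with $t[x]=s[x]=s[y]$. All later nodes of $\rho$ inherit this pair. So $\rho$ is an $i$-deviation from $t$ at $x$, and $p_i(\rho)\le p_i(t[x])=p_i(s[y])$. Hence $s$ is a subgame perfect equilibrium in $G^u$.
\end{proof}

Theorem~\ref{thm:char} does not tell us when some play survives. This is the subject of our main result.

\begin{theorem}\label{thm:main}
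Every conflict-free game with reverse well-ordered payoffs has a subgame perfect equilibrium.
\end{theorem}

In the proof the players attach payoff demands to their moves, and these demands are raised as far as an invariant permits. The invariant is modelled on the monotonic plays of \cite{FKMSSV10} and on the third invariant of \cite{BLPR16}. Both papers deal with finitely many outcomes and with single deviations, which correspond to Lemma~\ref{lm:local} below. To exclude infinite deviations we also raise the demands along a whole infinite play at once (Lemma~\ref{lm:limit}). This requires breaking ties in favour of that play, which is why demands are attached to edges.

Until the end of the proof we fix a game with reverse well-ordered payoffs. An \bfe{upper set} of $R_i$ is a possibly empty set $A\subseteq R_i$ such that $r\in A$ and $r<r'\in R_i$ imply $r'\in A$. There is no infinite sequence $A_0\supsetneq A_1\supsetneq\cdots$ of upper sets, since elements $r_k\in A_k\setminus A_{k+1}$ would form an increasing sequence.

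A \bfe{demand} $\delta$ assigns to each edge $(x,w)$ an upper set $\delta(x,w)$ of $R_{\turn(x)}$. A play $\pi$ \bfe{meets} $\delta$ at $(x,w)$ if $p_{\turn(x)}(\pi)\in\delta(x,w)$. Let
\begin{align*}
X_\delta(u)&:=\{\pi\in\Pi(u)\mid\pi\text{ meets $\delta$ at every edge of }\pi^u\},\\
H^i_\delta(u)&:=\{r\in R_i\mid r\ge p_i(\pi)\text{ for some }\pi\in X_\delta(u)\},
\end{align*}
and $H_\delta(u):=(H^1_\delta(u),\ldots,H^n_\delta(u))$. If $\pi\in X_\delta(u)$, then $\pi\in X_\delta(x)$ for all $x$ on $\pi^u$. We order $n$-tuples of upper sets by componentwise inclusion, written $\le$. Since $n$ is finite, this order is well-founded.

An edge $(x,w)$ is \bfe{$\delta$-free} if every play in $X_\delta(w)$ meets $\delta$ at it, that is, if $X_\delta(w)\subseteq X_\delta(x)$. A \bfe{$\delta$-witness for $u$} is a play $\pi\in X_\delta(u)$ such that all edges of $\pi^u$ are $\delta$-free. We write $\delta'\subseteq\delta$ if this inclusion holds on every edge. The following facts are immediate.
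\begin{itemize}
\item[(F1)] If $\delta'\subseteq\delta$, then $X_{\delta'}(u)\subseteq X_\delta(u)$ and $H_{\delta'}(u)\le H_\delta(u)$ for all $u$, and each $\delta$-free edge on which $\delta'$ and $\delta$ agree is $\delta'$-free.
\item[(F2)] If $(x,w)$ is $\delta$-free, then each $\delta$-witness for $w$ is a $\delta$-witness for $x$.
\end{itemize}
We call a demand $\delta$ \bfe{admissible} if
\begin{itemize}
\item[(A1)] for all edges $(x,w)$ and $(x,w')$, if $r\in\delta(x,w)$ and $r<r'\in R_{\turn(x)}$, then $r'\in\delta(x,w')$,
\item[(A2)] every node has a $\delta$-witness.
\end{itemize}
Finally, we write $\delta'\preceq\delta$ if $\delta'\subseteq\delta$ and $H_{\delta'}(x)<H_\delta(x)$ for every node $x$ such that $\delta'$ and $\delta$ differ on an edge leaving $x$. By (F1) this is a partial order.

\begin{lemma}\label{lm:minimal}
The set of admissible demands has a $\preceq$-minimal element.
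\end{lemma}

\begin{proof}
The demand given by $\delta(x,w):=R_{\turn(x)}$ is admissible. By Zorn's lemma it suffices to find an admissible lower bound for each non-empty chain $\mathcal D$ of admissible demands. Let $\delta^*$ be the edgewise intersection of $\mathcal D$. It is a demand and satisfies (A1). For each node $x$ the tuples $H_\delta(x)$, $\delta\in\mathcal D$, form a chain, which has a least element $m(x)$. By (F1), $H_{\delta^*}(x)\le m(x)$.

Suppose that $\delta\in\mathcal D$ differs from $\delta^*$ on an edge leaving $x$. Then some $\delta'\in\mathcal D$ with $\delta'\preceq\delta$ differs from $\delta$ on this edge, so
\[
H_{\delta^*}(x)\le m(x)\le H_{\delta'}(x)<H_\delta(x).
\]
This shows that $\delta^*\preceq\delta$ for all $\delta\in\mathcal D$. It also shows that
\begin{equation}\label{eq:frozen}
\text{if $\delta\in\mathcal D$ and $H_\delta(x)=m(x)$, then $\delta^*$ and $\delta$ agree on all edges leaving $x$.}
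\end{equation}

We prove by well-founded induction on $m(u)$ that each node $u$ has a $\delta^*$-witness. Choose $\delta\in\mathcal D$ with $H_\delta(u)=m(u)$ and a $\delta$-witness $\pi$ for $u$. For each $x$ on $\pi^u$ we have $X_\delta(x)\subseteq X_\delta(u)$, so
\[
m(x)\le H_\delta(x)\le H_\delta(u)=m(u).
\]
If $m(x)=m(u)$, then $H_\delta(x)=m(x)$. In that case, by (\ref{eq:frozen}) and (F1), the edge of $\pi$ leaving $x$, if there is one, is $\delta^*$-free, and $\pi$ meets $\delta^*$ at it.

So if $m(x)=m(u)$ for all $x$ on $\pi^u$, then $\pi$ is a $\delta^*$-witness for $u$. Otherwise take the first $x$ on $\pi^u$ with $m(x)<m(u)$. By the induction hypothesis $x$ has a $\delta^*$-witness. All edges between $u$ and $x$ are $\delta^*$-free, so by (F2) this play is a $\delta^*$-witness for $u$.
\end{proof}

We call the elements provided by Lemma~\ref{lm:minimal} \bfe{minimal demands}. The next lemma shows that after a change inside a subtree, (A2) has to be checked only there.

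\begin{lemma}\label{lm:subtree}
Let $\delta$ be admissible and let $\delta'\subseteq\delta$ agree with $\delta$ on all edges leaving the nodes outside $T^u$. If each node of $T^u$ has a $\delta'$-witness, then $\delta'$ satisfies (A2).
\end{lemma}

\begin{proof}
If $x$ is neither in $T^u$ nor an ancestor of $u$, then the two demands agree on $T^x$, so $x$ keeps its witness. We treat the finitely many proper ancestors $x$ of $u$ from the bottom up. By (A2) some edge $(x,w)$ is $\delta$-free, and by (F1) it is $\delta'$-free. We already know that all children of $x$ have $\delta'$-witnesses, so (F2) applies.
\end{proof}

\begin{lemma}\label{lm:local}
Let $\delta$ be a minimal demand, $(x,w)$ an edge and $i=\turn(x)$. For every $\pi\in X_\delta(x)$ there is $\rho\in X_\delta(w)$ with $p_i(\rho)\le p_i(\pi)$.
\end{lemma}

\begin{proof}
Suppose that this fails for $\pi$. Then all elements of the upper set $A:=H^i_\delta(w)$ exceed $p_i(\pi)$. Let $\delta'$ equal $A$ on all edges leaving $x$ and agree with $\delta$ elsewhere. It satisfies (A1). Since $\pi$ meets $\delta$ at an edge leaving $x$, (A1) for $\delta$ yields $\delta'\subseteq\delta$.

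The proper descendants of $x$ keep their witnesses, and $X_{\delta'}(w)=X_\delta(w)$. By the choice of $A$ the edge $(x,w)$ is $\delta'$-free, so $x$ has a $\delta'$-witness by (F2). By Lemma~\ref{lm:subtree}, $\delta'$ is admissible. Further, $p_i(\pi)$ belongs to $H^i_\delta(x)$ but not to $H^i_{\delta'}(x)\subseteq A$. So $\delta'\preceq\delta$ and $\delta'\ne\delta$, which contradicts minimality.
\end{proof}

Let $\pi$ be an infinite play. For a node $x$ of $\pi$ we denote by $x^+$ the next node of $\pi$. A node $u$ of $\pi$ is \bfe{calm} for $\pi$ if only players from $J(\pi)$ move on $\pi^u$, and there are no $\rho\in\Pi(u)$ and $i,j\in J(\pi)$ that satisfy (\ref{eq:conflict}). If there is no conflict at $\pi$, then all but finitely many of its nodes are calm.

\begin{lemma}\label{lm:limit}
Let $\delta$ be a minimal demand, $\pi$ an infinite play and $u$ a calm node for $\pi$ with $\pi\in X_\delta(u)$. For each $i\in J(\pi)$ there is a node $x$ on $\pi^u$ such that $p_i(\rho)\ge p_i(\pi)$ for all $\rho\in X_\delta(x)$.
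\end{lemma}

\begin{proof}
Suppose that this fails for $i$. Then for each $x$ on $\pi^u$ the set $H^i_\delta(x)$ contains a number smaller than $p_i(\pi)$. For $x$ on $\pi^u$ and $k=\turn(x)$ put
\[
\delta'(x,w):=\begin{cases}
\{r\in R_k\mid r\ge p_k(\pi)\}&\text{if }w=x^+,\\
\{r\in R_k\mid r>p_k(\pi)\}&\text{otherwise,}
\end{cases}
\]
and let $\delta'$ agree with $\delta$ on the remaining edges. Then $\delta'$ satisfies (A1). Since $p_k(\pi)\in\delta(x,x^+)$, (A1) for $\delta$ yields $\delta'\subseteq\delta$. We claim that
\begin{equation}\label{eq:above}
p_j(\rho)\ge p_j(\pi)\quad\text{for all $x$ on $\pi^u$, $\rho\in X_{\delta'}(x)$ and $j\in J(\pi)$.}
\end{equation}
Indeed, if $\rho\ne\pi$, then $\rho$ leaves $\pi$ at a node of $\pi^x$. The player $k$ who moves there belongs to $J(\pi)$, and $p_k(\rho)>p_k(\pi)$ by the definition of $\delta'$. As $u$ is calm, (\ref{eq:above}) follows.

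By (\ref{eq:above}), applied at $x^+$, each edge $(x,x^+)$ of $\pi^u$ is $\delta'$-free. Moreover, $\pi$ meets $\delta'$ at these edges. So $\pi$ is a $\delta'$-witness for all nodes of $\pi^u$. The other nodes of $T^u$ keep their witnesses, since nothing changed in their subtrees. By Lemma~\ref{lm:subtree}, $\delta'$ is admissible.

Finally, by (\ref{eq:above}), for $x$ on $\pi^u$ the set $H^i_{\delta'}(x)$ contains no number smaller than $p_i(\pi)$. Thus $H_{\delta'}(x)<H_\delta(x)$ for all these $x$. So $\delta'\preceq\delta$ and $\delta'\neq\delta$, which contradicts minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a minimal demand $\delta$. Going down the tree we select plays $\pi_x\in X_\delta(x)$. We start with any $\pi_v\in X_\delta(v)$, which exists by (A2). Let $w$ be a child of $x$ and $k=\turn(x)$. If $w$ lies on $\pi_x$, put $\pi_w:=\pi_x$. Otherwise use Lemma~\ref{lm:local} to select $\pi_w$ with $p_k(\pi_w)\le p_k(\pi_x)$. Let $s(x)$ be the child of $x$ that lies on $\pi_x$. Then $s[x]=\pi_x$ for all $x$.

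Suppose that $\pi$ is an $i$-deviation from $s$ at $y$ with $p_i(\pi)>p_i(\pi_y)$. As $x$ runs through $\pi^y$, the play $\pi_x$ changes only after moves of player $i$, so $p_i(\pi_x)$ never increases. Hence
\begin{equation}\label{eq:below}
p_i(\pi_x)<p_i(\pi)\quad\text{for all $x$ on $\pi^y$.}
\end{equation}
In particular $s[x]\neq\pi$ for all these $x$. So $\pi$ is infinite and departs from $s$ infinitely often, which gives $i\in J(\pi)$. As the game is conflict-free, $\pi^y$ contains a node $u$ that is calm for $\pi$.

We show that $\pi\in X_\delta(u)$. Take $x$ on $\pi^u$ and let $k=\turn(x)$.

\smallskip\noindent
\emph{Case 1.} $k=i$. The play $\pi_x$ meets $\delta$ at an edge leaving $x$. By (\ref{eq:below}) and (A1), $\pi$ meets $\delta$ at $(x,x^+)$.

\smallskip\noindent
\emph{Case 2.} $k\ne i$. Then $x^+=s(x)$, so $p_k(\pi_x)\in\delta(x,x^+)$. Since $u$ is calm and $i,k\in J(\pi)$, (\ref{eq:below}) implies $p_k(\pi_x)\le p_k(\pi)$. So again $\pi$ meets $\delta$ at $(x,x^+)$.

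\smallskip
Lemma~\ref{lm:limit} now yields a node $x$ on $\pi^u$ with $p_i(\pi_x)\ge p_i(\pi)$, contrary to (\ref{eq:below}). So $s$ is a subgame perfect equilibrium.
\end{proof}

In particular all games from Example~\ref{exa:tolls} have a subgame perfect equilibrium. The next two corollaries relate Theorem~\ref{thm:main} to semicontinuity.

\begin{corollary}
Consider a game with reverse well-ordered payoffs. Suppose that each alternating play $\pi$ satisfies one of the following conditions:
\begin{itemize}
\item[(a)] for all $i\in J(\pi)$, $p_i$ is lower semicontinuous at $\pi$,
\item[(b)] for some node $u$ of $\pi$ and all $i\in J(\pi)$, $\pi$ maximizes $p_i$ on $\Pi(u)$,
\item[(c)] for some node $u$ of $\pi$, all players in $J(\pi)$ order $\Pi(u)$ in the same way.
\end{itemize}
Then the game has a subgame perfect equilibrium.
\end{corollary}

\begin{proof}
Clearly (b) and (c) exclude a conflict at $\pi$. Assume (a) and let $i\in J(\pi)$. If $R_i$ has elements smaller than $p_i(\pi)$, it has a greatest one, $r$, and $p_i>r$ on $\Pi(u)$ for some node $u$ of $\pi$. So in any case $p_i\ge p_i(\pi)$ on $\Pi(u)$ for all sufficiently late nodes $u$ of $\pi$. This excludes a conflict as well.
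\end{proof}

Since infinite ranges are allowed in Theorem~\ref{thm:main}, rounding the payoffs does not require a lower bound on them. This gives the following extension of the $\varepsilon$-equilibrium theorems of \cite{FKMSSV10,PS11}.

\begin{corollary}
Consider a game whose payoff functions are bounded above. Suppose that for each alternating play $\pi$ the functions $p_i$, $i\in J(\pi)$, are all upper semicontinuous at $\pi$ or all lower semicontinuous at $\pi$. Then for every $\varepsilon>0$ the game has a subgame perfect $\varepsilon$-equilibrium.
\end{corollary}

\begin{proof}
Let $\eta:=\varepsilon/2$. If $\pi$ is an alternating play of the first kind, let $q_i(\pi)$ be the least integer strictly above $p_i(\pi)/\eta$. For all other plays let it be the greatest integer strictly below $p_i(\pi)/\eta$. The payoffs $q_i$ are integers and are bounded above, so they are reverse well-ordered.

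Let $\pi$ be alternating, let $i\in J(\pi)$, and let $\rho$ pass through a sufficiently late node of $\pi$. If $\pi$ is of the first kind, then $p_i(\rho)/\eta<q_i(\pi)$, so $q_i(\rho)\le q_i(\pi)$. Otherwise $p_i(\rho)/\eta>q_i(\pi)$, so $q_i(\rho)\ge q_i(\pi)$. Hence the game with the payoffs $q_i$ is conflict-free and has a subgame perfect equilibrium. Since $|\eta q_i-p_i|\le\eta$, this is a subgame perfect $\varepsilon$-equilibrium in the original game.
\end{proof}

\section{Game forms without alternating plays}\label{sec:forms}

Neither hypothesis of Theorem~\ref{thm:main} can be dropped. A player who selects his payoff from an infinite increasing sequence has no optimal move. As for conflicts, the example of \cite{SV03} can be placed on any alternating play of any game form.

\begin{lemma}\label{lm:sharp}
Let $\pi$ be an alternating play of a game form. Some game on this form has at most four outcomes, no conflict at any play other than $\pi$, and no subgame perfect equilibrium.
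\end{lemma}

\begin{proof}
Take distinct $i,j\in J(\pi)$. Mark nodes $a_1,b_1,a_2,b_2,\ldots$, occurring in this order on $\pi$, with $\turn(a_k)=i$ and $\turn(b_k)=j$. The pair $(p_i,p_j)$ equals $(2,0)$ on $\pi$, $(1,2)$ on the plays that leave $\pi$ at some $a_k$, and $(0,1)$ on those that leave it at some $b_k$. The other players get 0 on all these plays. On the plays that leave $\pi$ at an unmarked node everybody gets $-1$. The outcome is fixed once $\pi$ is left, so there is no conflict at any other play.

Suppose that $s$ is a subgame perfect equilibrium. At a marked node $x$ the player to move can obtain 1, so all payoffs of $s[x]$ are non-negative. Going backwards from the marked nodes, we see that $s$ stays on $\pi$ at all unmarked nodes of $\pi$.

If $s$ leaves $\pi$ at $b_k$, then it leaves $\pi$ at $a_k$, so $s[a_k]$ yields $(1,2)$. If $s[a_{l+1}]$ yields $(1,2)$, then $s$ stays on $\pi$ at $b_l$, so $s[a_l]$ yields $(1,2)$ as well. Hence $s$ leaves $\pi$ at no more than one of the nodes $b_k$. For large $k$ the play $\pi$ is therefore an $i$-deviation from $s$ at $a_k$. It is the only play that gives player $i$ the payoff 2, so $s[a_k]=\pi$. But then player $j$ gains by leaving $\pi$ at $b_k$.
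\end{proof}

A game satisfies the \bfe{TDI condition} \cite{MS97} if for all players $i$ and all joint strategies $s$ and $t$ with $s_{-i}=t_{-i}$,
\[
p_i(s[v])=p_i(t[v])\quad\text{implies}\quad p(s[v])=p(t[v]).
\]

\begin{theorem}\label{thm:forms}
For every game form the following statements are equivalent.
\begin{itemize}
\item[(i)] It has no alternating play.
\item[(ii)] Every game on it with reverse well-ordered payoffs has a subgame perfect equilibrium.
\item[(iii)] Every game on it with at most four outcomes has a subgame perfect equilibrium.
\item[(iv)] In every game on it that satisfies the TDI condition, any two subgame perfect equilibria are payoff equivalent.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is trivial, and Lemma~\ref{lm:sharp} gives (iii)$\Rightarrow$(i).

\smallskip\noindent
(iv)$\Rightarrow$(i). Suppose that $\pi$ is alternating. Give all players 1 on $\pi$ and 0 on the other plays. The TDI condition holds, and a joint strategy that follows $\pi$ is a subgame perfect equilibrium. So is a joint strategy that leaves $\pi$ at each node of $\pi$, because from no node can a single player restore $\pi$. These two equilibria are not payoff equivalent.

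\smallskip\noindent
(i)$\Rightarrow$(iv). Assume the TDI condition. If $\rho$ and $\rho'$ are $i$-deviations from the same joint strategy at a node $u$, then
\begin{equation}\label{eq:tdi}
p_i(\rho)=p_i(\rho')\quad\text{implies}\quad p(\rho)=p(\rho').
\end{equation}
Indeed, after redirecting the joint strategy along the path from $v$ to $u$, both plays are $i$-deviations from it at $v$.

Let $s$ and $t$ be subgame perfect equilibria. Call a node $u$ \emph{bad} if $p(s[u])\neq p(t[u])$. No leaf is bad. We claim that each bad node $u$ has a bad descendant at which a player other than $i:=\turn(u)$ moves.

Suppose not. If only player $i$ moves on $t[u]$ from $u$ on, put $\rho:=t[u]$. Otherwise let $w$ be the first node of $t[u]$ after $u$ at which another player moves, and put $\rho:=s[w]$. As $w$ is not bad, $p(\rho)=p(t[w])=p(t[u])$. In both cases $\rho$ is an $i$-deviation from $s$ at $u$ with $p(\rho)=p(t[u])$. So $p_i(t[u])\le p_i(s[u])$, and by symmetry equality holds. Applying (\ref{eq:tdi}) to $\rho$ and $s[u]$ we get $p(t[u])=p(s[u])$, a contradiction.

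If the root were bad, repeated use of the claim would produce a play on which the turn changes infinitely often. So by (i) the root is not bad.
\end{proof}

The implication (i)$\Rightarrow$(iv) places no restriction on the ranges of the payoff functions. So it proves the conjecture stated at the end of Section~3 of \cite{AS21}.

\begin{corollary}
Any two subgame perfect equilibria of a well-founded game that satisfies the TDI condition are payoff equivalent.
\end{corollary}

\section{Win or lose and chess-like games}\label{sec:win}

We now consider two players and write $-k$ for the opponent of player $k$. A game is \bfe{zero-sum} if $p_2=-p_1$. A zero-sum game is a \bfe{win or lose game} if its payoffs lie in $\{-1,1\}$, and \bfe{chess-like} if they lie in $\{-1,0,1\}$. A strategy of player $k$ \bfe{guarantees} $r$ if it gives him at least $r$ against all strategies of $-k$. A win or lose game is \bfe{determined} if some player has a \bfe{winning strategy}, that is, one that guarantees 1.

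By \cite{AS21} all well-founded win or lose games are determined. By Gale and Stewart \cite{GS53} there is an undetermined game in which the two players select bits in turn forever. We show that this is the only obstruction.

A game form \bfe{contains the alternating binary tree} if there is a map $e$ from the finite binary strings to its non-leaf nodes such that for all strings $\sigma$
\begin{itemize}
\item $\turn(e(\sigma))$ is 1 if the length of $\sigma$ is even and 2 if it is odd,
\item $e(\sigma0)$ and $e(\sigma1)$ lie in the subtrees rooted at two different children of $e(\sigma)$.
\end{itemize}

We need the following standard fact, whose version for Borel games can be found in \cite{LP14}. A proof is given in the Appendix.

\begin{lemma}\label{lm:zerosum}
Consider a two-player game form such that for each node $u$ all win or lose games on $T^u$ are determined. Then every zero-sum game on this form with finitely many outcomes has a subgame perfect equilibrium.
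\end{lemma}

\begin{theorem}\label{thm:win}
For every two-player game form the following statements are equivalent.
\begin{itemize}
\item[(i)] It does not contain the alternating binary tree.
\item[(ii)] Every win or lose game on it is determined.
\item[(iii)] Every zero-sum game on it with finitely many outcomes has a subgame perfect equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose that a win or lose game $G$ is undetermined. Say that a node $x$ is \emph{won} by $k$ if $k$ has a winning strategy in $G^x$. Let $U$ consist of the nodes $x$ such that no node on the path from $v$ to $x$, including $x$, is won by either player. Then $v\in U$ and $U$ contains no leaf. If $x\in U$ and $k=\turn(x)$, then no child of $x$ is won by $k$, and not all children are won by $-k$. So $x$ has a child in $U$, and each of its children outside $U$ is won by $-k$. Call $x\in U$ \emph{splitting} if it has at least two children in $U$.

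We claim that for each $u\in U$ and each player $k$, the tree $T^u$ contains a splitting node at which $k$ moves. Suppose that this fails for $u$ and $k$.

\smallskip\noindent
\emph{Case 1.} Some play $\pi\in\Pi(u)$ lies within $U$ and has $p_{-k}(\pi)=1$. Let player $-k$ follow $\pi$ from $u$. If player $k$ leaves $\pi$, he leaves $U$ and reaches a node won by $-k$. So $u$ is won by $-k$.

\smallskip\noindent
\emph{Case 2.} There is no such play. Let player $k$ stay in $U$. Either the play remains in $U$ and gives him 1, or player $-k$ leaves $U$ and reaches a node won by $k$. So $u$ is won by $k$.

\smallskip
Both cases contradict $u\in U$, which proves the claim. Now let $e$ map the empty string to a splitting node of player 1. Given the splitting node $e(\sigma)$, take two of its children in $U$, and select in their subtrees splitting nodes $e(\sigma0)$ and $e(\sigma1)$ of the other player. This contradicts (i).

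\smallskip\noindent
(ii)$\Rightarrow$(i). Suppose that a map $e$ as above exists. Let $K$ be the union of the paths from $v$ to the nodes $e(\sigma)$. Each $e(\sigma)$ has exactly two children in $K$, and every other node of $K$ has exactly one. So the plays within $K$ correspond bijectively to the infinite binary sequences. Give them the payoffs of the undetermined game of \cite{GS53}. Declare every other play lost by the player who first leaves $K$. A player who follows a winning strategy is never the first to leave $K$. So his choices at the nodes $e(\sigma)$ would yield a winning strategy in the game of \cite{GS53}. Hence (ii) fails.

\smallskip\noindent
(i)$\Rightarrow$(iii). Each subtree $T^u$ inherits (i) and hence satisfies (ii). Now apply Lemma~\ref{lm:zerosum}.

\smallskip\noindent
(iii)$\Rightarrow$(ii). In a subgame perfect equilibrium of a win or lose game the loser cannot gain by deviating. So the strategy of his opponent is winning.
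\end{proof}

\begin{corollary}
Consider a chess-like game whose game form does not contain the alternating binary tree. Either some player has a strategy that guarantees 1, or both players have strategies that guarantee 0.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:win} there is a subgame perfect equilibrium $s$. As the game is zero-sum, each $s_k$ guarantees $p_k(s[v])$.
\end{proof}

For two players the class of game forms in Theorem~\ref{thm:win} is strictly larger than the one in Theorem~\ref{thm:forms}. The form of Example~\ref{exa:usc} has an alternating play but, having only one infinite play, it does not contain the alternating binary tree.

\section{Conclusions}

We showed that in the existence theorem of Apt and Simon well-foundedness can be replaced by the absence of conflicts among the players who move infinitely often. We also found the exact conditions on the game form. Existence for all reverse well-ordered payoffs and payoff equivalence under the TDI condition hold precisely when there is no alternating play. For two players, all win or lose games are determined precisely when the form does not contain the alternating binary tree.

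For an individual game conflict-freeness is not necessary. For instance, two-player zero-sum games with finitely many outcomes and Borel payoffs may have conflicts and yet have subgame perfect equilibria \cite{LP14}. Theorem~\ref{thm:char} covers all games, but its elimination tests quantify over strategies. It would be useful to have simpler tests for conflict-free games.

Another direction concerns weak dominance. In \cite{AS23} payoff equivalence of equilibria is used to solve well-founded games by a transfinite elimination of weakly dominated strategies. We do not know whether this procedure extends to all game forms without alternating plays.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:zerosum}]
Let $\val_k(x)$ be the greatest element of $R_k$ that player $k$ can guarantee in $G^x$, and call a strategy that guarantees it \emph{optimal} in $G^x$. Consider the win or lose game on $T^x$ in which $k$ wins the plays with $p_k>\val_k(x)$. Player $k$ has no winning strategy in it, so player $-k$ has one. It follows that $\val_{-k}(x)=-\val_k(x)$.

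Fix $k$. Going down the tree, assign to each node $x$ a strategy $\tau_x$ of player $k$ that is optimal in $G^x$. A child $w$ of $x$ inherits the restriction of $\tau_x$ whenever this restriction is optimal in $G^w$. Put $s_k(x):=\tau_x(x)$ at the nodes at which $k$ moves.

Let $\pi\in\Pi(u)$ follow $s_k$ from $u$ on. For each edge $(x,w)$ of $\pi^u$ the strategy $\tau_x$ guarantees $\val_k(x)$ in $G^w$. So $\val_k(w)\ge\val_k(x)$, and in case of equality $w$ inherits $\tau_x$. As $R_k$ is finite, $\val_k$ is constant on $\pi^x$ for some $x$ on $\pi^u$. Then $\pi$ follows $\tau_x$ from $x$ on, so
\[
p_k(\pi)\ge\val_k(x)\ge\val_k(u).
\]
Thus $s_k$ is optimal in every subgame. Since $\val_2=-\val_1$, the pair $(s_1,s_2)$ is a subgame perfect equilibrium.
\end{proof}

\end{document}
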